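# Soundness and Completeness of Transformed Independent Noise under Unknown Measurement Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery under measurement error is mostly studied with additive errors that are independent of the target variables. Dropouts, multiplicative noise and errors that grow with the signal all violate this assumption. We let the target variables follow a linear model with independent noises, and let each be recorded through its own unknown channel. The channels are assumed only to be injective and, for a specified subset of the variables, unbiased. We determine exactly what is identifiable. For generic noise distributions, two models can produce the same observed distribution if and only if they share three things: their marginal dependence graph, the Transformed Independent Noise (TIN) subspaces of the variables measured without bias, and the square-free moments of those variables. Confounders, cycles and repeated measurements are allowed. For an acyclic, causally sufficient model with one unbiased measurement per variable, the moments add only inequalities, so locally the TIN subspaces are all that is identifiable about the edge weights. Without unbiasedness only marginal independence survives, however many measurements are taken.

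## 1 Introduction

Causal discovery infers causal structure from the joint distribution of a set of variables. In practice those variables are seldom recorded directly. Gene expression is seen through read counts, and pollution through sensors whose error grows with the concentration. Measurement destroys the conditional independences and the independent residuals on which standard methods rely [4, 12].

Write $\tilde X_1,\dots,\tilde X_n$ for the latent variables and $X_1,\dots,X_n$ for their measurements. Much of the identifiability theory assumes that $\tilde X$ follows a linear non-Gaussian acyclic model (LiNGAM [13]) and that
$$X_i=\tilde X_i+E_i, \tag{1}$$
with errors independent of each other and of $\tilde X$. The observations are then again a linear mixture of independent noises, so overcomplete independent component analysis (OICA) applies. This yields an ordered grouping of the variables [16], a finer grouping under stronger faithfulness [15], and a full description of distributional equivalence with latent variables and cycles [3].

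Dai, Spirtes and Zhang [4], building on [14], took another route. They study the subspace $\Omega_{Z;Y}$ of linear combinations of the variables $Y$ that are independent of the variables $Z$. Its codimension, the TIN function, is the size of a minimum vertex cut, and under (1) it can be computed from the measurements. They leave open how much these subspaces can identify, and what happens with confounders or with measurements of several variables at once.

Equation (1) is itself a strong assumption about an instrument. Work that relaxes it uses other knowledge, such as a known relation between latent and observed moments [11] or a tree structure [2]. We replace (1) by
$$X_i\mid \tilde X\ \sim\ K_i(\,\cdot\mid\tilde X_i),\qquad\text{independently over } i, \tag{2}$$
where the Markov kernels $K_i$ are unknown. The observations are no longer a linear mixture, and the results based on (1) do not apply. We ask which features of the latent model remain identifiable.

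Our contributions are the following.

1. **Soundness.** The TIN subspaces are identifiable under all unbiased injective channels (Theorem 1). The errors need not be additive or independent of the signal.
2. **Completeness.** We give a necessary and sufficient condition for two linear models with generic noises to be observationally equivalent under (2), for any structure and any set of unbiased channels (Theorem 3). Beyond marginal independences and finitely many moments, the TIN subspaces are the only invariants. This is the main result.
3. **Consequences for LiNGAM.** With one unbiased measurement per variable, the weights equivalent to a given model are locally those with the same TIN subspaces (Theorem 4). A second measurement, even a biased one, identifies all weights. If no measurement is known to be unbiased, no number of them separates a chain from its reversal (Corollary 1).

Completeness is proved by a back-and-forth construction. Harman and Snowden [5] used this method from model theory for countable-dimensional spaces with multilinear forms, in connection with the universality of high-rank tensors [1]. We borrow that idea but none of their theorems. Our setting also requires dense families of functions, prescribed functions that satisfy linear relations, and an outcome that is a probability kernel.

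## 2 Motivation: Mean Independence and Structural Information

**Example 1 (TIN with multiplicative error).** Consider the chain $\tilde X_1\to\tilde X_2\to\tilde X_3$ with nonzero weights $a,b$ and noises $\tilde E_i$. The combination $b\tilde X_2-\tilde X_3=-\tilde E_3$ is independent of $\tilde X_1$. Under (1), $bX_2-X_3$ is likewise independent of $X_1$.

Now let $X_i=U_i\tilde X_i$, with independent log-normal factors $U_i$ of mean one. The spread of $bX_2-X_3$ varies with $X_1$, so independence fails. However, $\mathbb E[bX_2-X_3\mid X_1]$ is still constant. The vector $(b,-1)$ survives as a mean independence.

**Example 2 (An edge that TIN does not see).** Compare the mixing matrices
$$B=\begin{pmatrix}1&0&0\\a&1&0\\ab&b&1\end{pmatrix},\qquad B'=\begin{pmatrix}1&0&0\\a&1&0\\ab&b'&1\end{pmatrix},\qquad b'\notin\{0,b\}.$$
The first belongs to the chain. The second has an extra edge $\tilde X_1\to\tilde X_3$ of weight $a(b-b')$. In both, $\Omega_{\{1\};\{2,3\}}$ is spanned by $(b,-1)$, and the subspaces for all other pairs of disjoint nonempty sets are zero. Under (1), OICA still tells the two apart, because it recovers the direction of the second column [7].

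Under (2), one might hope to find the extra edge in some other way. Injective channels lose no information about a distribution, and infinitely many nonlinear statistics of $X$ are available. We will show that in general none of them can do so.

## 3 Characterizing What Is Identifiable

### 3.1 Notations

A *linear model* is a random vector $\tilde X=B\tilde E$ in $\mathbb R^n$, $n\ge2$. Here $B\in\mathbb R^{n\times d}$ has no zero row, and the noises $\tilde E_1,\dots,\tilde E_d$ are independent, with densities and finite $n$-th moments.

A LiNGAM has $B=(I-A)^{-1}$, where $A$ is the weight matrix of a DAG. General $B$ also covers cycles and unmeasured confounders. A repeated row represents a repeated measurement, and a row that combines other rows represents a measurement of several variables.

For $Z\subseteq[n]$, let $\operatorname{Anc}(Z)=\{j: B_{ij}\neq0\text{ for some }i\in Z\}$. In a LiNGAM in which no total effect cancels, this is the set of ancestors of $Z$. The *dependence graph* $H$ on $[n]$ joins distinct $i,i'$ when $\operatorname{Anc}(i)\cap\operatorname{Anc}(i')\ne\varnothing$. A set is *connected* if it is nonempty and induces a connected subgraph of $H$. Define
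$$\Omega_{Z;Y}=\{\omega\in\mathbb R^Y:\ \omega^\top B_{Y,\operatorname{Anc}(Z)}=0\},\qquad \operatorname{TIN}(Z,Y)=|Y|-\dim\Omega_{Z;Y}.$$
For non-Gaussian noises, $\omega\in\Omega_{Z;Y}$ exactly when $\omega^\top\tilde X_Y$ is independent of $\tilde X_Z$ [4, Theorem 1]. The *square-free moments* are the numbers $\mathbb E\prod_{i\in S}\tilde X_i$ for $S\subseteq[n]$. We write $C_0$ for the continuous functions on $\mathbb R$ vanishing at infinity, with the supremum norm.

**Definition 1 (Channels).** A *channel* is a Markov kernel $K$ from $\mathbb R$ to $\mathbb R$. It is *injective* if the only finite signed measure $\nu$ with $\int K(\cdot\mid x)\,\nu(dx)=0$ is $\nu=0$. It is *unbiased* if, for some constant $c$ and all $x$,
$$\int |y|\,K(dy\mid x)\le c(1+|x|),\qquad \int y\,K(dy\mid x)=x.$$

Centered additive Gaussian, Laplace and uniform errors give unbiased injective channels. So do the errors of Example 1, and dropout at a fixed rate after rescaling. If the conditional mean is an unknown nonzero multiple of $x$, that factor can be absorbed into the latent variable.

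**Definition 2 (Equivalence).** Let $C\subseteq[n]$. Two linear models are *$C$-equivalent* if each can be equipped with injective channels, unbiased for $i\in C$, so that (2) gives the same law of $X$.

A feature of the latent model is thus identifiable exactly when $C$-equivalent models always agree on it.

### 3.2 Soundness of the TIN Subspaces

**Assumption 1 (Mean faithfulness).** For each $z\in[n]$, the conditional mean $\mathbb E\big[\sum_{j\in\operatorname{Anc}(z)}\alpha_j\tilde E_j\mid\tilde X_z\big]$ is almost surely constant only if $\alpha=0$.

This is where non-Gaussianity enters, as in the constant-regression theorems of [7].

**Proposition 1.** *Let the noises be non-Gaussian with all moments finite, and let $B$ be arbitrary. For Lebesgue-almost every $\sigma\in(0,\infty)^d$, the model with noises $\sigma_j\tilde E_j$ satisfies Assumption 1.*

**Theorem 1 (Soundness).** *Suppose Assumption 1 holds. Let $Z,Y$ be disjoint, with injective channels on $Z$ and unbiased channels on $Y$. Then*
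$$\Omega_{Z;Y}=\{\omega:\ \mathbb E[\omega^\top X_Y\mid X_Z]\text{ is a.s. constant}\},$$
*and hence $\operatorname{TIN}(Z,Y)=\operatorname{rank}\operatorname{cov}\big(\mathbb E[X_Y\mid X_Z]\big)$.*

The vertex-cut criterion and the ordering procedure of [4] therefore extend to all unbiased injective channels. The equations $\operatorname{cov}(f(X_Z),X_Y)\,\omega=0$ already appear in [4, §5.4], followed by an independence test. Under (2) that test must be omitted. The matrix in Theorem 1 is the one used in sliced inverse regression [8]. Mean independence of the structural noises, rather than of measurement errors, is studied in [10].

### 3.3 Completeness of the TIN Subspaces

Special noise distributions can create identities among conditional moments that have nothing to do with the causal structure. The next assumption excludes them.

**Assumption 2 (Generic noise).** For every connected $R$, every $r\in R$ and every $m\ge1$, there are functions $f_{i,1},\dots,f_{i,m}\in C_0$ for $i\in R\setminus r$ such that the functionals
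$$u\ \longmapsto\ \mathbb E\Big[g(\tilde E_{\operatorname{Anc}(R)})\,u(\tilde X_r)\prod_{i\in R\setminus r}f_{i,k_i}(\tilde X_i)\Big] \tag{3}$$
on $C_0$ are linearly independent. Here $k$ ranges over $[m]^{R\setminus r}$, and $g$ ranges over the monomials of degree at most $n-|R|$.

Taking $R=\{z\}$ shows that Assumption 2 implies Assumption 1. It places no restriction on the graph, the weights or the first $n$ moments of the noises:

**Theorem 2 (Genericity).** *Fix any $B$. Let $\mathcal N$ be the set of $d$-tuples of noise densities with the same first $n$ moments as a given tuple, with distance $\sum_j\int(1+|x|^n)\,|\mu_j-\mu_j'|\,dx$. Assumption 2 holds on a dense $G_\delta$ subset of $\mathcal N$. On the segment from any point of $\mathcal N$ to a point of this subset, it fails at no more than countably many points.*

We can now state the main result.

**Theorem 3 (Complete invariants).** *Let $C\subseteq[n]$. Two linear models satisfying Assumption 2 are $C$-equivalent if and only if they have*

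- **(I1)** *the same dependence graph $H$;*
- **(I2)** *the same subspace $\Omega_{Z;Y}$ for all $Z\subseteq[n]$ and $Y\subseteq C\setminus Z$;*
- **(I3)** *the same square-free moment $\mathbb E\prod_{i\in S}\tilde X_i$ for all $S\subseteq C$.*

*The "only if" direction needs only Assumption 1. In the "if" direction, the channels can be chosen to have smooth positive densities.*

The two models may have different graphs, different numbers of noises and otherwise unrelated noise distributions.

The proof pairs functions of $\tilde X_i$ with functions of the other model's $\tilde X_i'$, so that all expectations of products across coordinates agree. Adding one function at one coordinate means solving finitely many linear equations. Unbiasedness forces the identity function to be paired with itself, and this creates linear relations among the equations. We show that (I1)–(I3) determine all these relations, so the pairing can be continued until both families are dense. The paired functions then serve as transition probabilities. See Appendix A.4.

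## 4 Consequences for Measurement Error Models

### 4.1 One Unbiased Measurement per Variable

Let $C=[n]$. Then (I2) implies (I1), since $i$ and $i'$ are adjacent exactly when $\Omega_{\{i\};\{i'\}}=0$. For a LiNGAM, (I3) also adds little. If $c_j$ is the $k$-th cumulant of $\tilde E_j$, the joint cumulants of $k$ distinct variables form the array
$$\Phi_k^B(c)=\Big(\sum_j c_j\prod_{i\in S}B_{ij}\Big)_{|S|=k}.$$

**Lemma 1.** *For a LiNGAM mixing matrix $B$ and $1\le k\le n$, the image of the linear map $\Phi_k^B$ is determined by the subspaces $\Omega_{Z;Y}$ with $Z,Y$ disjoint.*

So if $B'$ has the same subspaces as $B$, some choice of numbers $c'$ reproduces the square-free moments. The only possible obstacle is an inequality, such as a variance that would have to be negative. Near $B$ there is no obstacle.

**Theorem 4 (Local completeness for LiNGAM).** *Let a LiNGAM with mixing matrix $B$ satisfy Assumption 2. For every LiNGAM mixing matrix $B'$ sufficiently close to $B$, the following are equivalent.*

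1. *$B$ and $B'$ have the same $\Omega_{Z;Y}$ for all disjoint $Z,Y$.*
2. *For some noises satisfying Assumption 2, the model with matrix $B'$ is $[n]$-equivalent to the given one.*

**Example 3 (Revisiting Example 2).** For generic noises and $b'$ close to $b$, the chain is equivalent to a model with the extra edge. What OICA learns here beyond the TIN subspaces depends on the error model (1).

### 4.2 Several Measurements per Variable

**Corollary 1.** *Consider LiNGAMs in which no total effect cancels, with one row of the mixing matrix for each measurement.*

1. *If each variable has two injective measurements, a specified one of which is unbiased, then under Assumption 1 the weight matrix $A$ is identifiable.*
2. *Let each variable have $q\ge1$ injective measurements, none assumed unbiased. Two models satisfying Assumption 2 are equivalent if and only if the same pairs of variables have a common ancestor. In particular, any two such models on DAGs with a single root are equivalent, whatever the roots, orders and weights.*

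Part 2 with $q\ge3$ may be surprising. The three-measurement theorem of Hu and Schennach [6] is often invoked to recover a continuous latent variable, up to relabeling, from injectivity. Such a recovery would preserve conditional independences, and part 2 shows that injectivity alone cannot provide it. The argument in [6] applies a uniqueness theorem for bounded operators to an operator of the form $L\Delta L^{-1}$, which injectivity of $L$ does not make bounded. Latent variables with finitely many states are unaffected.

## 5 Conclusion and Discussions

We characterized observational equivalence of linear causal models with generic noises under unknown injective channels. The TIN subspaces are identifiable whenever the transformed variables are measured without bias. Together with marginal independences and square-free moments, they exhaust what is identifiable.

Three limitations suggest further work. **1)** Equivalence is defined over all admissible channels. Ours are tailored to the two models and may be very noisy, so a bound on the error can give more information. **2)** Completeness is proved under Assumption 2. It does not cover parametric noise families that violate this assumption, although soundness needs only Assumption 1. **3)** All results concern population distributions. We give neither sample complexity bounds nor experiments.

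## A Proofs of Main Results

### A.1 Proof of Proposition 1

Fix $z$, and write $\kappa_k(j)$ for the $k$-th cumulant of $\tilde E_j$. Suppose that $\sum_{j\in\operatorname{Anc}(z)}\alpha_j\sigma_j(\tilde E_j-\mathbb E\tilde E_j)$ has conditional mean zero given $\tilde X_z$. Multiply it by $e^{\mathrm it\tilde X_z}$, take expectations, and divide by $\mathbb Ee^{\mathrm it\tilde X_z}$ for $t$ near $0$. Differentiating $k-1$ times at $0$ gives
$$\sum_{j\in\operatorname{Anc}(z)}\alpha_j\,\sigma_j^k\,\kappa_k(j)\,B_{zj}^{k-1}=0\qquad(k\ge2).$$

By Marcinkiewicz's theorem [9], a nondegenerate non-Gaussian law with all moments finite has infinitely many nonzero cumulants. Choose distinct orders $k_j\ge2$ with $\kappa_{k_j}(j)\ne0$. The equations of these orders form a square system. Its determinant is a polynomial in $\sigma$ in which $\prod_j\sigma_j^{k_j}$ has a nonzero coefficient. So for almost every $\sigma$ the only solution is $\alpha=0$. ∎

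### A.2 Proof of Theorem 1

Since $Y\cap Z=\varnothing$, (2) and unbiasedness give $\mathbb E[X_Y\mid\tilde X,X_Z]=\tilde X_Y$. Hence $\mathbb E[X_Y\mid X_Z]=\mathbb E[\tilde X_Y\mid X_Z]$, which is square integrable.

If $\omega\in\Omega_{Z;Y}$, then $\omega^\top\tilde X_Y$ involves only noises outside $\operatorname{Anc}(Z)$. It is independent of $X_Z$, so its conditional mean is constant.

Conversely, suppose the conditional mean is constant, and fix $z\in Z$. The signed measure
$$\nu(D)=\mathbb E\big[\omega^\top(\tilde X_Y-\mathbb E\tilde X_Y)\,\mathbf 1\{\tilde X_z\in D\}\big]$$
is annihilated by $K_z$, so $\nu=0$. Noises outside $\operatorname{Anc}(z)$ contribute nothing to $\nu$. Assumption 1 then gives $\omega^\top B_{Y,\operatorname{Anc}(z)}=0$. This holds for every $z\in Z$, so $\omega\in\Omega_{Z;Y}$. ∎

### A.3 Proof of Theorem 2

The space $\mathcal N$ is complete. For fixed $(R,r,m)$, the functionals (3) are independent exactly when some determinant $D(\mu)$, obtained by evaluating them at functions in $C_0$, is nonzero. Its entries are continuous and multilinear in $(\mu_j)_{j\in J}$, where $J=\operatorname{Anc}(R)$. The condition is therefore open. Also, $D$ is a polynomial along every segment, which proves the last claim. By Baire's theorem it remains to prove density for fixed $(R,r,m)$.

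Let $\mu\in\mathcal N$, and let $M$ be the number of monomials $g$. Put $\Theta=[M]\times[m]^{R\setminus r}$, and let $\Theta^+$ consist of $\Theta$ and $n+1$ spare labels. Draw points $e_j(\theta)\sim\mu_j$ independently for $j\in J$ and $\theta\in\Theta^+$, and write $e(\theta)=(e_j(\theta))_{j\in J}$. Almost surely the points are distinct, lie in the supports, and satisfy:

- (a) for each $i\in R$, the map $(\theta_j)_{j\in\operatorname{Anc}(i)}\mapsto\sum_jB_{ij}e_j(\theta_j)$ is injective on $(\Theta^+)^{\operatorname{Anc}(i)}$;
- (b) for each $k$, the $M\times M$ matrix $\big(g(e(\ell,k))\big)_{g,\ell}$ is invertible.

Indeed, each failure of (a) or (b) is the vanishing of a nonzero polynomial in the points. Fix such points. Let $\nu_j$ be the signed measure with mass $1$ at $e_j(\theta)$ for $\theta\in\Theta$, and with masses at the spare points chosen so that its moments of orders $0,\dots,n$ vanish. These masses solve an invertible Vandermonde system.

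By (a), we can choose functions in $C_0$ with the following values at the finitely many sums in (a).

- For $i\in R\setminus r$ and $t\in[m]$, $f_{i,t}$ equals $1$ if all labels $\theta_j$, $j\in\operatorname{Anc}(i)$, equal one element $(\ell,k)\in\Theta$ with $k_i=t$. Otherwise it equals $0$.
- For $\theta\in\Theta$, $u_\theta$ equals $1$ if all labels $\theta_j$, $j\in\operatorname{Anc}(r)$, equal $\theta$. Otherwise it equals $0$.

Evaluate the functional (3) with index $(g,k)$ at $u_\theta$, integrating against $\bigotimes_j\nu_j$. Since $R$ is connected, the integrand vanishes unless every label in $J$ equals $\theta$. The result is $g(e(\theta))$ if $\theta\in[M]\times\{k\}$, and $0$ otherwise. The matrix is block diagonal, and (b) gives $D(\nu)\ne0$.

Now replace each unit point mass at a point $e$ by $\mu_j$ conditioned on $(e-\eta,e+\eta)$, and solve again for the spare weights. By continuity, for small $\eta$ this is possible and $D(\nu)$ remains nonzero. The new $\nu_j$ has a bounded density with respect to $\mu_j$. Hence $\mu+\lambda\nu\in\mathcal N$ for small $|\lambda|$. The polynomial $\lambda\mapsto D(\mu+\lambda\nu)$ has leading coefficient $D(\nu)$, so it is nonzero for all small $\lambda\neq0$. ∎

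### A.4 Proof of Theorem 3

**Necessity.** Theorem 1 gives (I2). For $S\subseteq C$, the product $\prod_{i\in S}X_i$ is integrable and has conditional mean $\prod_{i\in S}\tilde X_i$ given $\tilde X$. This gives (I3).

For (I1), nonadjacent variables are independent, and so are their measurements. If $i,i'$ are adjacent, Assumption 1 shows that $\mathbb E[\tilde X_{i'}\mid\tilde X_i]$ is not constant, so the two variables are dependent. Their measurements are then dependent, because $K_i\otimes K_{i'}$ is injective. To see this, suppose it annihilates $\nu$. For each Borel set $D'$, the measure $D\mapsto\int_{D\times\mathbb R}K_{i'}(D'\mid x')\,\nu(dx,dx')$ is annihilated by $K_i$, so it is zero. Thus each $\nu(D\times\cdot)$ is annihilated by $K_{i'}$, and $\nu=0$.

**Sufficiency.** Assume (I1)–(I3). Primes refer to the second model.

#### Step 1: The equations to be matched

Let $\mathcal L_i$ be the $L^n$ space of the law of $\tilde X_i$. The image of $C_0$ is dense in it. For $R\subseteq[n]$, let $\mathcal P_R$ be the span of the square-free monomials, including $1$, in the variables indexed by $C\setminus R$. For $h\in\mathcal P_R$ define
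$$T_{R,h}\big((f_i)_{i\in R}\big)=\mathbb E\Big[h(\tilde X_{C\setminus R})\prod_{i\in R}f_i(\tilde X_i)\Big].$$
By Hölder's inequality this is a bounded multilinear form on $\prod_{i\in R}\mathcal L_i$. It is unchanged if $h(\tilde X_{C\setminus R})$ is replaced by $g_h(\tilde E_{\operatorname{Anc}(R)})$, where $g_h$ is the polynomial obtained by integrating out the noises outside $\operatorname{Anc}(R)$. The degree of $g_h$ is at most $n-|R|$.

A *list* $f$ consists, for each $i$, of finitely many continuous functions $f_{i,1},\dots,f_{i,m_i}$ of at most linear growth. Two lists $f,f'$ with the same lengths are *matched* if
$$T_{R,h}\big((f_{i,k_i})_{i\in R}\big)=T'_{R,h}\big((f'_{i,k_i})_{i\in R}\big) \tag{4}$$
for all $R\subseteq[n]$, all $h\in\mathcal P_R$ and all $k\in\prod_{i\in R}[m_i]$.

**Lemma 2.** *There are finite sets $\mathcal H_R\subset\mathcal P_R$, one for each connected $R$, such that:*

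1. *in each of the two models, the polynomials $g_h$, $h\in\mathcal H_R$, are linearly independent;*
2. *two lists are matched as soon as (4) holds for connected $R$ and $h\in\mathcal H_R$.*

*Proof.* Put $Y=C\setminus R$, $J=\operatorname{Anc}(R)$, and $\hat h(y)=\mathbb E\,h(y+\tilde X_Y)$. Then
$$\hat h(B_{Y,J}\,e)=\mathbb E\,g_h(e+\tilde E_J)\qquad(e\in\mathbb R^J).$$
The polynomial on the right has the same top-degree part as $g_h$. The column space of $B_{Y,J}$ is $\Omega_{R;Y}^\perp$. Therefore
$$g_h=0\iff \hat h\text{ vanishes on }\Omega_{R;Y}^\perp.$$
By (I3), $\hat h$ is the same in both models. By (I2), so is $\Omega_{R;Y}$. Thus $h\mapsto g_h$ and $h\mapsto g_h'$ have the same kernel, and on that kernel both sides of (4) vanish. Let $\mathcal H_R$ be a basis of a complement. This proves part 1, and extends (4) to all $h$ when $R$ is connected.

For $R=\varnothing$, (4) is (I3). For disconnected $R$ we use induction on $|R|$. Split $R$ into nonempty sets $R_1,R_2$ with $\operatorname{Anc}(R_1)\cap\operatorname{Anc}(R_2)=\varnothing$. By (I1), the same split works in both models. Put $F_l=\prod_{i\in R_l}f_{i,k_i}(\tilde X_i)$.

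In the algebra $\mathbb R[\varepsilon_i:i\in Y]/(\varepsilon_i^2:i\in Y)$, let $\chi(x)=\prod_{i\in Y}(1+\varepsilon_ix_i)$, so that $\chi(x+y)=\chi(x)\chi(y)$. Write $\tilde X_Y=V_1+V_2+V_0$, collecting the noises in $\operatorname{Anc}(R_1)$, those in $\operatorname{Anc}(R_2)$, and the rest. Then
$$\mathbb E[\chi(\tilde X_Y)F_1F_2]\;\mathbb E[\chi(\tilde X_Y)]=\mathbb E[\chi(\tilde X_Y)F_1]\;\mathbb E[\chi(\tilde X_Y)F_2],$$
because by independence both sides equal
$$\mathbb E[\chi(V_1)F_1]\;\mathbb E[\chi(V_2)F_2]\;\mathbb E\chi(V_1)\;\mathbb E\chi(V_2)\;(\mathbb E\chi(V_0))^2.$$

The factor $\mathbb E\chi(\tilde X_Y)$ has constant term $1$, so it is invertible, and it is common to the two models by (I3). The factors $\mathbb E[\chi(\tilde X_Y)F_l]$ are common by induction. Hence $\mathbb E[\chi(\tilde X_Y)F_1F_2]$ is common. Comparing its coefficients gives (4) for $R$. ∎

#### Step 2: The remaining equations are independent

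This step applies to each model separately. Fix $\phi_1,\phi_2,\dots\in C_0$ with dense span and $\sum_l\|\phi_l\|_\infty<\infty$. Let $\zeta=\sum_l\xi_l\phi_l$, with independent standard normal $\xi_l$. Then $\|\zeta\|_\infty<\delta$ has positive probability for every $\delta>0$.

**Lemma 3.** *Let $P$ be a nonzero continuous polynomial on a finite product of the spaces $\mathcal L_i$, and let $a$ be a point of that product. If $\boldsymbol\zeta$ is a tuple of independent copies of $\zeta$, then $P(a+\boldsymbol\zeta)\neq0$ almost surely.*

*Proof.* We may assume $P$ is not constant. By density, its top-degree part is nonzero at some $v$ whose components are finite combinations of the $\phi_l$. Write $\boldsymbol\zeta=\xi v+\boldsymbol\zeta_0$, with $\xi$ a nondegenerate normal variable independent of $\boldsymbol\zeta_0$. For every value of $\boldsymbol\zeta_0$, $P(a+\boldsymbol\zeta_0+\xi v)$ is a nonzero polynomial in $\xi$. ∎

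For a list $f$ and $r\in[n]$, let $\Lambda_r(f)$ be the family of functionals
$$u\mapsto T_{R,h}\big(u,(f_{i,k_i})_{i\in R\setminus r}\big)$$
on $\mathcal L_r$, indexed by connected $R\ni r$, by $h\in\mathcal H_R$, and by $k\in\prod_{i\in R\setminus r}[m_i]$. We call $R$ the *type* of the functional.

A list is *good* if, for every $r$ and every $m$ exceeding all its lengths, it can be prolonged to a list with all lengths $m$ whose family $\Lambda_r$ is linearly independent. In particular, $\Lambda_r(f)$ is itself independent when $f$ is good.

**Lemma 4.** *The empty list is good. If $f$ is good and $a$ is continuous with at most linear growth, then appending $a+\zeta$ at a given coordinate yields a good list almost surely.*

*Proof.* For the second claim, fix $(r,m)$, a prolongation of $f$, and a nonzero determinant that witnesses independence. As a function of the entry to be appended, this determinant is a nonzero continuous polynomial. Apply Lemma 3 and intersect over the countably many pairs $(r,m)$.

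For the first claim, fix $r$ and let all $f_{i,k}$, $k\ge1$, be independent copies of $\zeta$. By Lemma 3, each finite subfamily of $\Lambda_r$ is either almost surely independent or almost surely dependent. The alternative is unchanged when the indices $k$ are permuted within a coordinate. By Assumption 2 and Lemma 2(1), the functionals of any single type are almost surely independent.

Suppose there is a minimal dependent subfamily $\mathcal F$, with all indices at most $m$. Let $R$ be maximal under inclusion among its types. If $R=\{r\}$, then $\mathcal F$ has only one type, which is impossible. So $s=|R|-1\ge1$.

For $\beta\in\{0,\dots,M-1\}^{R\setminus r}$, shift the indices at each coordinate $i\in R\setminus r$ by $m\beta_i$. Each shifted copy of $\mathcal F$ is again minimal dependent. It therefore expresses a nonzero combination of its members of type $R$ in terms of its other members. These $M^s$ combinations involve disjoint sets of functionals of type $R$, so they are linearly independent.

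By maximality, every other type in $\mathcal F$ omits an element of $R\setminus r$. A member of such a type has at most $M^{s-1}$ distinct shifts. Hence $M^s\le|\mathcal F|\,M^{s-1}$, which fails for $M>|\mathcal F|$. ∎

#### Step 3: Going back and forth

Let $f,f'$ be good matched lists, and fix a coordinate $i$. Collect the functionals in $\Lambda_i(f)$ and $\Lambda'_i(f')$, which have the same index set, into maps $L:\mathcal L_i\to\mathbb R^N$ and $L':\mathcal L_i'\to\mathbb R^N$. By independence and density, these maps have linear right inverses $Q,Q':\mathbb R^N\to C_0$. By Lemma 2(2), appending $u$ and $u'$ at coordinate $i$ keeps the lists matched exactly when $Lu=L'u'$.

**Lemma 5.** *Let $a,a'$ be continuous with at most linear growth, let $La=L'a'$, and let $\delta>0$. One can append functions $u,u'$ so that the lists stay good and matched, where $u-a$ and $u'-a'$ lie in $C_0$ and have norm less than $\delta$.*

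*Proof.* The set of $v\in C_0$ for which appending $a+v$ gives a good list is a countable intersection of open sets, hence Borel. By Lemma 4 and Fubini's theorem, for almost every $\zeta$, appending $a+\zeta+Qy$ gives a good list for Lebesgue-almost every $y\in\mathbb R^N$. Choose such a $\zeta$ of small norm, and choose $\zeta'$ likewise for the second model. For almost every $y$, both
$$u=a+\zeta+Q(y-L\zeta),\qquad u'=a'+\zeta'+Q'(y-L'\zeta')$$
give good lists, and $Lu=La+y=L'u'$. Taking $\zeta,\zeta'$ and $y$ small enough gives the norm bound. ∎

Start from the empty lists, which are good by Lemma 4 and matched by (I3). Fix a dense sequence $(a_k)$ in $C_0$. For $k=1,2,\dots$ and each $i$ in turn, apply Lemma 5 with $\delta=2^{-k-1}$ to the following pairs, recomputing $L,L',Q,Q'$ each time.

1. Take $a=a_k$ and $a'=Q'La_k$.
2. Take $a'=a_k$ and $a=QL'a_k$.
3. If $i\in C$, then for each sign put $\rho_t(x)=(\pm x-t)_+$. This tends to $0$ in $\mathcal L_i$ and in $\mathcal L_i'$ as $t\to\infty$. Choose $t=t_k^\pm>t_{k-1}^\pm+1$, with $t_0^\pm=0$, so large that $QL\rho_t$ and $Q'L'\rho_t$ have norm less than $\delta$. Take $a=\rho_t-QL\rho_t$ and $a'=\rho_t-Q'L'\rho_t$.

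Moves 1 and 2 append pairs of $C_0$ functions whose first components are dense in $C_0$, as are their second components. Move 3 appends a pair $(w_k^\pm,w_k'^\pm)$ whose components are both uniformly within $2^{-k}$ of $(\pm x-t_k^\pm)_+$.

Let $\Gamma_i$ be the linear span of all pairs appended at coordinate $i$, the pair $(1,1)$, and, if $i\in C$, the pair $(x,x)$. Expanding by multilinearity and using (4) gives
$$\mathbb E\prod_{i=1}^n u_i(\tilde X_i)=\mathbb E\prod_{i=1}^n u_i'(\tilde X_i')\qquad\text{whenever }(u_i,u_i')\in\Gamma_i\text{ for all }i. \tag{5}$$

#### Step 4: Building the channels

Fix $i$. We define a channel $K_i$ with countably many outputs. The channel $K_i'$ is defined by the same formulas, with the same constants and with primed functions.

Enumerate the pairs from moves 1 and 2 as $(v_k,v_k')$, $k\ge1$, scaling each pair by a positive number so that both norms are at most $1$. Set
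$$K_i(\{1/k\}\mid x)=K_i(\{-1/k\}\mid x)=2^{-k-3}(1+v_k(x)).$$
These outputs have total probability at most $1/2$ and contribute zero to the mean.

If $i\in C$, we add outputs that supply the mean. The functions
$$d_k^\pm=w_k^\pm-w_{k+1}^\pm+2^{1-k}$$
are bounded and nonnegative. Since $w_k^\pm\to0$ pointwise, $\sum_kd_k^\pm=w_1^\pm+2$. The function $q=x-w_1^++w_1^-$ is bounded. With $c\ge\max(\|q\|_\infty,\|q'\|_\infty)$ we have
$$x=(q+c)-c+\sum_kd_k^+-\sum_kd_k^-.$$
Enumerate the terms to write this as $x=\sum_{l\ge1}s_l\,p_l(x)$. Here $s_l=\pm1$, the $p_l$ are bounded and nonnegative, and $\sum_lp_l(x)\le|x|+\text{const}$. The primed functions satisfy the same statements with the same signs, and $(p_l,p_l')\in\Gamma_i$.

Choose distinct numbers $y_l$ of sign $s_l$ with $|y_l|>2^{l+1}(1+\|p_l\|_\infty+\|p_l'\|_\infty)$, and set
$$K_i(\{y_l\}\mid x)=p_l(x)/|y_l|.$$
These outputs have total probability at most $1/2$. They contribute $x$ to the mean, and at most $|x|+\text{const}$ to the absolute mean.

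For every $i$, assign the remaining probability to the output $0$. Then $K_i$ is a channel, and it is unbiased if $i\in C$. If $K_i$ annihilates $\nu$, then $\nu(\mathbb R)=0$, and hence $\int v_k\,d\nu=0$ for all $k$. The $v_k$ span a dense subspace of $C_0$, so $\nu=0$. Thus $K_i$ is injective. The same holds for $K_i'$.

For every nonzero output $y$, the pair $\big(K_i(\{y\}\mid\cdot),K_i'(\{y\}\mid\cdot)\big)$ lies in $\Gamma_i$. For $y=0$ it is a uniform limit of pairs in $\Gamma_i$. By (5), the two models give the same probability to every vector of outputs.

Finally, add an independent standard normal variable to each output. This preserves unbiasedness, injectivity and equality of the observed laws, and it makes the channel densities smooth and positive. ∎

### A.5 Proofs of Lemma 1 and Theorem 4

*Proof of Lemma 1.* For $k=1$ the image is $\mathbb R^n$. For $k\ge2$, let $\mathcal W_k$ be the space of arrays $(F_S)_{|S|=k}$ such that, for every $Z$ of size $k-1$ and every $z\in Z$,
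$$(F_{Z\cup\{y\}})_{y\notin Z}\ \in\ \Omega_{\{z\};Z^c}^\perp=\operatorname{span}\{B_{Z^c,j}:j\in\operatorname{Anc}(z)\}. \tag{6}$$
We show that the image equals $\mathcal W_k$.

For the array $(\prod_{i\in S}B_{ij})_S$ of column $j$, the vector in (6) is $(\prod_{i\in Z}B_{ij})B_{Z^c,j}$. It vanishes unless $j\in\operatorname{Anc}(z)$. So the image lies in $\mathcal W_k$.

Conversely, number the variables so that $B$ is unit lower triangular. Suppose $F\in\mathcal W_k$ vanishes on all sets meeting $\{1,\dots,i-1\}$, and let $Z$ have smallest element $i$. By (6) with $z=i$, the vector $(F_{Z\cup\{y\}})_y$ is a combination of columns $j\le i$. It vanishes in rows $1,\dots,i-1$, so by triangularity it is a multiple of $B_{Z^c,i}$.

Now consider the sets $S$ with smallest element $i$. If $B_{yi}=0$ for some $y\in S$, then $y\ne i$, and taking $Z=S\setminus y$ gives $F_S=0$. Among the remaining sets, the ratio $F_S/\prod_{y\in S}B_{yi}$ is unchanged when one element other than $i$ is exchanged. It is therefore a constant $c_i$. Subtracting $c_i$ times the array of column $i$ leaves an element of $\mathcal W_k$ that vanishes on all sets meeting $\{1,\dots,i\}$. Doing this for $i=1,\dots,n$ reduces any element of $\mathcal W_k$ to zero. ∎

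*Proof of Theorem 4.* Statement 2 implies statement 1 by Theorem 3.

Assume statement 1. For $k\le n$, let $c_k$ be the vector of $k$-th noise cumulants of the given model. Fix a subspace $W$ that $\Phi_k^B$ maps bijectively onto its image. By Lemma 1, $\Phi_k^{B'}$ has the same image. For $B'$ near $B$, its restriction to $W$ is therefore also a bijection onto that image, with uniformly bounded inverse. Put
$$c_k'=c_k+\big(\Phi_k^{B'}|_W\big)^{-1}\big(\Phi_k^B(c_k)-\Phi_k^{B'}(c_k)\big).$$
Then $\Phi_k^{B'}(c_k')=\Phi_k^B(c_k)$, and $\|c_k'-c_k\|=O(\|B'-B\|)$.

The functions $1,x,\dots,x^n$ are linearly independent in $L^1(\mu_j)$. Hence the map $w\mapsto(\int x^kw\,d\mu_j)_{k=0}^n$ from bounded functions to $\mathbb R^{n+1}$ is onto. It follows that all cumulant vectors close enough to that of $\mu_j$ are realized by densities $(1+w)\mu_j$.

Choose such noises with cumulants $c_1',\dots,c_n'$. By Theorem 2, perturb them so that Assumption 2 holds for $B'$ while their first $n$ moments stay fixed. The two models now have the same joint cumulants of distinct variables, and hence satisfy (I3). They satisfy (I2) by hypothesis, and (I2) implies (I1). Theorem 3 applies. ∎

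### A.6 Proof of Corollary 1

For part 1, let $B=(I-A)^{-1}$. Apply Theorem 1 with $Y$ the set of unbiased measurements and $Z$ the second measurement of variable $i$. This identifies the subspace $U_i=\operatorname{span}\{B_{:,j}:j\in\operatorname{Anc}(i)\}$. The columns of $B$ are independent and ancestry is transitive, so $j\in\operatorname{Anc}(i)$ exactly when $U_j\subseteq U_i$. The matrix $B_{\operatorname{Anc}(i),\operatorname{Anc}(i)}$ is invertible. Hence column $i$ of $B$ is the unique vector in $U_i$ with entry $1$ at $i$ and entry $0$ at the other ancestors of $i$. This determines $B$, and so $A=I-B^{-1}$.

For part 2, apply Theorem 3 with $C=\varnothing$ to the matrices with each row repeated $q$ times. Conditions (I2) and (I3) are vacuous. Condition (I1) says that the same pairs of variables have a common ancestor. If the DAG has a single root, every pair has one. ∎
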